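# Optimal Batch Sizes for Stochastic Sign and Spectral Descent Using a Two-Sided Gradient Noise Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive batch size rules draw a number of samples proportional to a gradient noise scale (GNS). For spectral descent, the existing scale measures noise through its row covariance, which can overestimate the necessary batch by a factor of the order of the matrix dimension. We replace it by a two-sided scale $\nu(\Sigma)$ that splits noise of covariance $\Sigma$ optimally into a row part and a column part. The convergence theorems of Naganuma et al. (2026) hold with this smaller batch and unchanged constants. We then prove that the new scale is optimal for each individual covariance. With batch size $B$, the minimax number of steps needed to reach an $\epsilon$-stationary point of an $L$-smooth objective with initial gap $\Delta$ is
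$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\nu(\Sigma)^2}{B\epsilon^2}\Big)\Big).$$
This requires only that the noise has logarithmic effective dimension and that the model has $\tilde\Omega(L\Delta/\epsilon^2)$ parameters. The lower bound covers all randomized algorithms under additive Gaussian noise, and Signum and Muon attain it at every batch size.

## 1 Introduction

A larger batch reduces the number of optimizer steps until the gradient estimate is already accurate, after which further samples are wasted. The transition is called the *critical batch size* (CBS). For SGD it is usually predicted from the *gradient noise scale* (GNS), the ratio of the gradient variance to the squared gradient norm (Byrd et al., 2012; McCandlish et al., 2018).

Naganuma et al. (2026) extended this approach to signSGD and stochastic spectral descent (specSGD). Their main theorems show that a batch of $\theta^{-2}$ times a dual-norm GNS retains the deterministic convergence rate, up to factors of $1-\theta$. For specSGD, their scale is the squared trace of the square root of the row covariance, divided by the squared nuclear norm of the gradient. The same noise quantity governs the recent tight analysis of Muon by Tao et al. (2026b).

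These theorems show that a certain batch is sufficient. They leave open whether it is necessary for the noise at hand. Existing lower bounds do not decide this, because they select the worst noise in a class. In this work, we fix the entire covariance and determine the batch size it requires.

**Contributions.** We prove the adaptive batch size guarantees under a *two-sided GNS* (Theorem 3.2). It is never larger than the row or column scale, and on $m\times m$ matrices it can be smaller than both by a factor $m/4$. We extend the guarantee to momentum methods at any batch size (Theorem 3.4). Our main result is a matching lower bound for a prescribed covariance and all randomized algorithms (Theorem 3.5). Under its dimension conditions, this determines the CBS up to absolute constants in sign, spectral and mixed geometries.

## 2 Background

We minimize $\mathcal L(x)=\mathbb E[\ell(x;\xi)]$ over $\mathcal E=\prod_l\mathbb R^{m_l\times n_l}$, a space of dimension $d$. Elements of $\mathcal E$ are viewed as block-diagonal matrices with the trace inner product. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for its dual, the nuclear norm. Euclidean norms are written $|\cdot|$, and $|x|_H^2=\langle x,Hx\rangle$. Throughout,
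$$\|\nabla\mathcal L(x)-\nabla\mathcal L(x')\|_*\le L\|x-x'\|,\qquad \mathcal L(x_0)-\mathcal L^*\le\Delta, \tag{1}$$
where $x_0=0$ and $\mathcal L^*=\inf\mathcal L$. Theorem A.5 of Naganuma et al. prints the two norms in the opposite order, but its proof uses the descent inequality implied by (1).

### 2.1 Stochastic Steepest Descent

Let $g_k$ be the average of $B_k$ independent unbiased sample gradients at $x_k$. The update is
$$x_{k+1}=x_k-\eta_kp_k,\qquad p_k\in\arg\max_{\|p\|\le1}\langle g_k,p\rangle. \tag{2}$$
Blocks of size $1\times1$ give signSGD (Bernstein et al., 2018). A single matrix gives specSGD (Carlson et al., 2015), and a single column gives normalized SGD. Replacing $g_k$ by a moving average gives Signum and Muon (Jordan et al., 2024), the latter with exact orthogonalization.

### 2.2 Noise Scales and Complexity Bounds

Let $Z=\nabla\ell(x;\xi)-\nabla\mathcal L(x)$ have covariance operator $\Sigma(x)=\mathbb E[Z\otimes Z]$, and set
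$$\nu_{\rm row}=\operatorname{tr}(\mathbb EZZ^\top)^{1/2},\qquad \nu_{\rm col}=\operatorname{tr}(\mathbb EZ^\top Z)^{1/2}.$$
Here and below, the square root is taken before the trace. The GNS of Naganuma et al. is $\nu_{\rm row}^2/\|\nabla\mathcal L\|_*^2$. For signSGD, $\nu_{\rm row}$ equals $\|\sigma\|_1$, the sum of the coordinate standard deviations. Contrary to a footnote there, $\nu_{\rm row}$ and $\nu_{\rm col}$ can differ: one row of $n$ independent unit-variance entries gives $\sqrt n$ and $n$.

**Upper bounds.** Xie et al. (2025) and Kovalev and Borodich (2025) obtain dimension-free rates by measuring noise in weighted Euclidean norms. For Muon their weights act on one side of the matrix. We use the same device with a larger family of weights. Tao et al. (2026b) prove the sample bound $O(L\Delta\epsilon^{-2}+L\Delta(\operatorname{tr}S)^2\epsilon^{-4})$ when $\mathbb EZZ^\top\preceq S^2$. Hübler et al. (2026) and Zhang and Lin (2026) assume a moment bound on $\|Z\|_*$ and also treat heavy tails, which we do not.

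**Lower bounds.** Carmon et al. (2020) and Arjevani et al. (2023) settled the Euclidean worst case. The stochastic construction of the latter uses sparse noise whose direction changes with the query. Hübler et al. and Zhang and Lin give nuclear-norm lower bounds for the worst noise satisfying their moment condition. Tao et al. (2026a,b) give lower bounds for signSGD and Muon themselves, valid in fixed dimension. To our knowledge, no earlier nonconvex lower bound matches an upper bound for an arbitrary prescribed covariance.

## 3 The Two-Sided GNS

Different parts of the noise may be best measured on different sides. We therefore define
$$\nu(\Sigma)=\inf_{Z=Z_1+Z_2}\Big\{\operatorname{tr}(\mathbb EZ_1Z_1^\top)^{1/2}+\operatorname{tr}(\mathbb EZ_2^\top Z_2)^{1/2}\Big\}, \tag{3}$$
where $Z_1,Z_2$ are square-integrable and take values in $\mathcal E$. The infimum separates over blocks, so the values of different modules add.

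> **Two-sided GNS**
> $$\mathcal B_{\rm rc}(x)=\frac{\nu(\Sigma(x))^2}{\|\nabla\mathcal L(x)\|_*^2}.$$

Expression (3) is the norm in the noncommutative Khintchine inequality of Lust-Piquard and Pisier (1991). The next lemma collects classical facts about it; see Pisier (2012) for background. Let $\mathcal H$ be the set of operators $Hx=Ux+xV$ on $\mathcal E$, where $U,V$ are block-diagonal, positive definite, and satisfy $\operatorname{tr}U+\operatorname{tr}V=1$.

**Lemma 3.1.** *Let $Z$ be centered with covariance $\Sigma$.*

1. *We have $\nu(\Sigma)^2=\inf_{H\in\mathcal H}\operatorname{tr}(H^{-1}\Sigma)$. Also, $\|g\|_*\le|g|_{H^{-1}}$ for all $g\in\mathcal E$ and $H\in\mathcal H$.*
2. *The mean $\bar Z$ of $B$ independent copies of $Z$ satisfies $\mathbb E\|\bar Z\|_*^2\le\nu(\Sigma)^2/B$.*
3. *If $Z$ is Gaussian, then $\mathbb E\|Z\|_*\ge\nu(\Sigma)/\sqrt3$.*
4. *We have $\sqrt{\operatorname{tr}\Sigma}\le\nu(\Sigma)\le\min\{\nu_{\rm row},\nu_{\rm col}\}$. In the sign geometry, $\nu(\Sigma)=\|\sigma\|_1$.*

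Appendix A proves this lemma and the upper bounds. Appendix B proves the lower bound.

### 3.1 Adaptive Batch Sizes

**Theorem 3.2.** *Assume (1) and let $\theta\in(0,1)$. Run (2) with positive integer batch sizes $B_k\ge\theta^{-2}\mathcal B_{\rm rc}(x_k)$, each chosen before sampling. If $\nabla\mathcal L(x_k)=0$, leave the iterate unchanged.*

1. *If $\eta_k=1/\sqrt{LK}$, then*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal L(x_k)\|_*\le\frac{\sqrt L\,(\Delta+1/2)}{(1-\theta)\sqrt K}.$$
2. *If the $\eta_k\geq0$ are deterministic with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then $\liminf_k\mathbb E\|\nabla\mathcal L(x_k)\|_*=0$.*
3. *If $\eta_k=(1-\theta)\|\nabla\mathcal L(x_k)\|_*/L$, then*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal L(x_k)\|_*^2\le\frac{2L\Delta}{(1-\theta)^2K}.$$
*If also $\|\nabla\mathcal L\|_*^2\ge2\mu_{\rm PL}(\mathcal L-\mathcal L^*)$, the expected gap contracts by the factor $1-(1-\theta)^2\mu_{\rm PL}/L$ at each step.*
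4. *Suppose $\nu(\Sigma(x))\le\bar\nu$ for all $x$. Use the smallest admissible $B_k$ and $\eta_k=(1-\theta)\epsilon/L$. The first index $\tau$ with $\|\nabla\mathcal L(x_\tau)\|_*\le\epsilon$ satisfies*
$$\mathbb E\tau\le\frac{2L\Delta}{(1-\theta)^2\epsilon^2},\qquad \mathbb E\sum_{k<\tau}B_k\le\frac{2L\Delta}{(1-\theta)^2\epsilon^2}\Big(1+\frac{\bar\nu^2}{\theta^2\epsilon^2}\Big).$$

Since $\nu\le\nu_{\rm row}$, parts 1–3 contain the bounds of Theorems A.4 and A.5 of Naganuma et al. The saving in batch size can be large.

**Example 3.3.** Let $Z\in\mathbb R^{m\times m}$ have independent standard Gaussian entries at positions $(1,j)$ and $(j,1)$ for $2\le j\le m$, and zeros elsewhere. Both one-sided covariances equal $\operatorname{diag}(m-1,1,\dots,1)$. Taking $Z_1$ to be the first row and $Z_2$ the first column gives
$$\nu_{\rm row}=\nu_{\rm col}=m-1+\sqrt{m-1},\qquad\nu\le2\sqrt{m-1}.$$
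The GNS therefore shrinks by a factor of at least $m/4$. This is the largest possible order, because $\nu_{\rm row}^2\le m\operatorname{tr}\Sigma\le m\nu^2$ for every covariance.

### 3.2 Momentum Methods

Momentum averages noise from different iterates, so it needs a weight $H$ that works at all of them. Set
$$\nu_{\rm u}^2=\inf_{H\in\mathcal H}\sup_x\operatorname{tr}(H^{-1}\Sigma(x)).$$
If $\Sigma(x)\preceq\Sigma$ everywhere, then $\nu_{\rm u}\le\nu(\Sigma)$. If $\mathbb EZZ^\top\preceq S^2$ everywhere, then $\operatorname{tr}(H^{-1}\Sigma(x))\le\operatorname{tr}(U^{-1}S^2)$, and hence $\nu_{\rm u}\le\operatorname{tr}S$.

**Theorem 3.4.** *Assume (1) and $\epsilon^2\le L\Delta$. Fix any batch size $B\ge1$, and replace $g_k$ in (2) by $M_k=(1-\alpha)M_{k-1}+\alpha g_k$, where $M_{-1}=0$. Take*
$$\alpha=\Big(1+\frac{64\nu_{\rm u}^2}{B\epsilon^2}\Big)^{-1},\qquad\eta_k=\frac{\alpha\epsilon}{10L},\qquad K\ge\frac{40L\Delta}{\alpha\epsilon^2}.$$
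*Then $\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal L(x_k)\|_*\le\epsilon$.*

### 3.3 Determining the Critical Batch Size

An *algorithm with batch size $B$* chooses $x_k$ as any measurable function of a random seed and $g_0,\dots,g_{k-1}$. It then receives a fresh mini-batch gradient $g_k$ at $x_k$. It may know $L,\Delta,\epsilon$ and $\Sigma$. Because queries can be repeated, the case $B=1$ covers every method that adapts its batch size to the observed gradients.

For $\Sigma\ne0$, define the *effective dimension*
$$r(\Sigma)=\frac{\nu(\Sigma)^2}{\max_{\|p\|\le1}\langle p,\Sigma p\rangle}.$$
In the Euclidean case this is the usual effective rank. In the sign geometry with uncorrelated coordinates it is $\|\sigma\|_1^2/\|\sigma\|_2^2$. In Example 3.3 the denominator is at most $2$, so $r\ge m-1$. Write
$$K^*(B)=\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\nu(\Sigma)^2}{B\epsilon^2}\Big).$$

**Theorem 3.5.** *There are absolute constants $c,C>0$ with the following property. Let $\Sigma\neq0$ be any covariance on $\mathcal E$, let $B\ge1$, and suppose*
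$$\frac{L\Delta}{\epsilon^2}\ge C,\qquad r(\Sigma)\ge C\log K^*(B),\qquad d\ge C\,\frac{L\Delta}{\epsilon^2}\log K^*(B). \tag{4}$$
*For every algorithm with batch size $B$, there is an objective satisfying (1) such that, with $\ell(x;\xi)=\mathcal L(x)+\langle\xi,x\rangle$ and $\xi\sim N(0,\Sigma)$,*
$$\mathbb P\Big(\min_{0\le k<cK^*(B)}\|\nabla\mathcal L(x_k)\|_*>\epsilon\Big)\ge\frac34.$$

Let $K_\epsilon(B)$ be the least number of steps in which some algorithm visits an $\epsilon$-stationary point with probability at least $1/2$, on every problem satisfying (1) and $\Sigma(x)\preceq\Sigma$. Theorem 3.4 at accuracy $\epsilon/2$, Markov's inequality and Theorem 3.5 give the following.

**Corollary 3.6.** *If (4) holds for $B=1$, then for every $B\ge1$, up to absolute constants,*
$$K_\epsilon(B)\asymp\frac{L\Delta}{\epsilon^2}\Big(1+\frac{B_{\rm CBS}}B\Big),\qquad B_{\rm CBS}=\frac{\nu(\Sigma)^2}{\epsilon^2}.$$

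This is the trade-off curve that McCandlish et al. (2018) proposed from a local quadratic model, now obtained as a minimax law. Under (4), the $\ell_1$ GNS of Naganuma et al. is optimal whatever the correlations between coordinates. Their nuclear GNS has the optimal order exactly when $\nu_{\rm row}\asymp\nu$.

**Table 1.** Noise factors for an $m\times m$ matrix under finite variance.

| Work | Noise factor | Example 3.3 | Scope of lower bound |
|---|---|---|---|
| Naganuma et al. | $\nu_{\rm row}^2$ | $\Theta(m^2)$ | None |
| Hübler et al.; Zhang and Lin | $m\,\mathbb E\Vert Z\Vert_*^2$ | $\Theta(m^2)$ | First-order methods, worst noise in a class |
| Tao et al. | $\nu_{\rm row}^2$ | $\Theta(m^2)$ | Muon, worst noise in a class |
| This work | $\nu(\Sigma)^2$ | $\Theta(m)$ | All algorithms, each $\Sigma$ satisfying (4) |

## 4 Implementation

The scale can be estimated without solving (3). Split a batch of even size $B$ into halves with mean gradients $g^1$ and $g^2$, and put
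$$\hat\nu=\tfrac12\sqrt B\,\|g^1-g^2\|_*.$$

**Proposition 4.1.** *For any noise law, $\mathbb E\hat\nu^2\le\nu^2$, and the full batch gradient satisfies $\mathbb E\|g-\nabla\mathcal L\|_*\le2\,\mathbb E\hat\nu/\sqrt B$. For Gaussian noise, $\nu/2\le\hat\nu\le1.1\nu$ with probability at least $1-2e^{-r(\Sigma)/400}$.*

The statistic $\hat\nu$ is the distributed estimator of Naganuma et al. with exactly two ranks. As the number of ranks grows, their estimator converges to $\nu_{\rm row}$ instead. Under Gaussian noise, pooling the ranks into two groups therefore recovers the optimal scale up to a constant, without communicating Gram matrices.

## 5 Conclusion

The two-sided GNS preserves the known guarantees for adaptive sign and spectral descent, and it can reduce the spectral batch by a factor of the order of the matrix dimension. Under (4), it determines the CBS for each covariance.

Several questions remain. Theorem 3.2, like its predecessor, uses the exact GNS, and we have not analyzed the method driven by its estimate. Theorem 3.5 has large constants and excludes noise of very small effective dimension. It also does not cover oracles that return loss values or reuse a sample at several points. Finally, we report no experiments, so the size of $\nu_{\rm row}/\nu$ in trained networks remains to be measured.

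## References

- Adler, R. and Taylor, J. *Random Fields and Geometry.* Springer, 2007.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N. and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Bernstein, J., Wang, Y.-X., Azizzadenesheli, K. and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.
- Byrd, R., Chin, G., Nocedal, J. and Wu, Y. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.
- Carlson, D., Cevher, V. and Carin, L. Stochastic spectral descent for restricted Boltzmann machines. *AISTATS*, 2015.
- Carmon, Y., Duchi, J., Hinder, O. and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. *ICML*, 2020.
- Haagerup, U. and Musat, M. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.*, 2007. arXiv:math/0611160.
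- Hübler, F., Pethick, T. and Sra, S. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.
- Jordan, K. et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- Kovalev, D. and Borodich, E. Non-Euclidean SGD for structured optimization: Unified analysis and improved rates. arXiv:2511.11466, 2025.
- Lust-Piquard, F. and Pisier, G. Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 1991.
- McCandlish, S., Kaplan, J., Amodei, D. et al. An empirical model of large-batch training. arXiv:1812.06162, 2018.
- Milman, V. and Schechtman, G. *Asymptotic Theory of Finite Dimensional Normed Spaces.* Springer, 1986.
- Naganuma, H., Gupta, S., Briki, Y., Mitliagkas, I., Rish, I., Raman, P. and Shi, H.-J. M. Adaptive batch sizes using non-Euclidean gradient noise scales for stochastic sign and spectral descent. arXiv:2602.03001, 2026.
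- Pisier, G. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.
- Tao, H., Yu, D. and Zhang, L. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026a.
- Tao, H., Yu, D., Zou, D. and Zhang, L. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026b.
- Xie, S. et al. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.
- Zhang, J. and Lin, T. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

## Appendix A. Theoretical Results: Upper Bounds

**Proof of Lemma 3.1.** *Part 1.* We have $|x|_H^2=\operatorname{tr}(Uxx^\top)+\operatorname{tr}(Vx^\top x)\le\|x\|^2$, and duality gives $\|g\|_*\le|g|_{H^{-1}}$. Next,
$$|g|_{H^{-1}}^2=\min_{g=g_1+g_2}\big\{\operatorname{tr}(U^{-1}g_1g_1^\top)+\operatorname{tr}(V^{-1}g_2^\top g_2)\big\},$$
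since the optimality condition gives $g_1=Up$ and $g_2=pV$ with $p=H^{-1}g$. For block-diagonal $C_1,C_2\succeq0$,
$$\inf_{U,V}\big\{\operatorname{tr}(U^{-1}C_1)+\operatorname{tr}(V^{-1}C_2)\big\}=\big(\operatorname{tr}C_1^{1/2}+\operatorname{tr}C_2^{1/2}\big)^2.$$
Cauchy–Schwarz gives one inequality. For the other, take $(U,V)$ proportional to $(C_1^{1/2}+tI,C_2^{1/2}+tI)$ and let $t\downarrow0$. Exchanging the infimum over $H$ with the infimum over decompositions proves part 1.

The minimizing decomposition above is linear in $g$. Hence, whenever $\Sigma=\sum_jF_j\otimes F_j$,
$$\nu(\Sigma)=\inf_{F_j=F_j'+F_j''}\Big\{\operatorname{tr}\Big(\sum_jF_j'F_j'^\top\Big)^{1/2}+\operatorname{tr}\Big(\sum_jF_j''^\top F_j''\Big)^{1/2}\Big\}. \tag{5}$$

*Part 2.* For every $H\in\mathcal H$, we have $\mathbb E\|\bar Z\|_*^2\le\mathbb E|\bar Z|_{H^{-1}}^2=\operatorname{tr}(H^{-1}\Sigma)/B$.

*Part 3.* Haagerup and Musat (2007, Theorem 2.11) prove that, for independent uniform signs $\zeta_j$, the mean $\mathbb E\|\sum_j\zeta_jF_j\|_*$ is at least $1/\sqrt3$ times the infimum in (5). Their infimum ranges over complex square matrices, with adjoints in place of transposes.

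After padding with zeros, the two infima agree. Indeed, both terms in (5) are nuclear norms of concatenated matrices. They are convex, and invariant under complex conjugation and under common row and column sign changes. Averaging over these operations projects any decomposition into $\mathcal E$ without increasing either term. Now repeat each $F_j/\sqrt N$ exactly $N$ times, which leaves $\Sigma$ unchanged. The central limit theorem and uniform integrability give part 3 as $N\to\infty$.

*Part 4.* The lower bound follows from $H\preceq I$, and the upper bound from taking $Z_1=0$ or $Z_2=0$. In the sign geometry, $\mathcal H$ consists of the positive diagonal operators of trace one, and $\inf\sum_i\sigma_i^2/H_{ii}=\|\sigma\|_1^2$. ∎

**Proof of Theorem 3.2.** Write $\nabla_k=\nabla\mathcal L(x_k)$, and let $\mathbb E_k$ condition on the past. As in Lemma 3.1 of Naganuma et al.,
$$\langle\nabla_k,p_k\rangle\ge\|g_k\|_*-\|g_k-\nabla_k\|_*,\qquad\mathbb E_k\|g_k\|_*\ge\|\nabla_k\|_*.$$
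Our Lemma 3.1(2) and the batch rule give $\mathbb E_k\|g_k-\nabla_k\|_*\le\theta\|\nabla_k\|_*$. By smoothness,
$$\mathbb E_k\mathcal L(x_{k+1})\le\mathcal L(x_k)-(1-\theta)\eta_k\|\nabla_k\|_*+L\eta_k^2/2. \tag{6}$$
For deterministic steps, summation yields $(1-\theta)\sum_{k<K}\eta_k\mathbb E\|\nabla_k\|_*\le\Delta+\frac L2\sum_{k<K}\eta_k^2$. This proves parts 1 and 2.

In part 3, the decrease in (6) is $(1-\theta)^2\|\nabla_k\|_*^2/(2L)$. Summing it gives the first claim, and inserting the additional hypothesis gives the second.

In part 4, the decrease is at least $(1-\theta)^2\epsilon^2/(2L)$ on $\{k<\tau\}$. Summing the stopped inequality bounds $\mathbb E\min\{\tau,K\}$, and we let $K\to\infty$. Finally, $B_k\le1+\bar\nu^2/(\theta^2\epsilon^2)$ for $k<\tau$. ∎

**Proof of Theorem 3.4.** Write $\eta=\eta_k$. We use the error recursion of Cutkosky and Mehta (2020):
$$M_k-\nabla_k=-(1-\alpha)^{k+1}\nabla_0+\alpha\sum_{j=0}^k(1-\alpha)^{k-j}(g_j-\nabla_j)+\sum_{j=1}^k(1-\alpha)^{k-j+1}(\nabla_{j-1}-\nabla_j).$$
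By (1), $\|\nabla_0\|_*\le\sqrt{2L\Delta}$, and the last sum has norm at most $L\eta/\alpha$. The middle sum has martingale increments, which are orthogonal in expectation for every fixed $H^{-1}$ inner product. By Lemma 3.1(1), its expected nuclear norm is at most $\nu_{\rm u}\sqrt{\alpha/B}$.

Since $\langle\nabla_k,p_k\rangle\ge\|\nabla_k\|_*-2\|M_k-\nabla_k\|_*$, summing the descent inequality gives
$$\frac1K\sum_{k<K}\mathbb E\|\nabla_k\|_*\le\frac\Delta{\eta K}+\frac{5L\eta}{2\alpha}+\frac{2\sqrt{2L\Delta}}{\alpha K}+2\nu_{\rm u}\sqrt{\frac\alpha B}.$$
Each term is at most $\epsilon/4$. ∎

**Proof of Proposition 4.1.** The vector $\frac12\sqrt B(g^1-g^2)$ is centered with covariance $\Sigma$, so Lemma 3.1(2) gives the first claim. The triangle inequality and Jensen's inequality give
$$\mathbb E\|g-\nabla\mathcal L\|_*\le\mathbb E\|g^1-\nabla\mathcal L\|_*\le\mathbb E\|g^1-g^2\|_*.$$
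In the Gaussian case, $\hat\nu$ is a $\nu/\sqrt{r(\Sigma)}$-Lipschitz function of a standard Gaussian vector, with mean in $[\nu/\sqrt3,\nu]$. Gaussian concentration finishes the proof, because $(1/\sqrt3-1/2)^2/2>1/400$. ∎

## Appendix B. Theoretical Results: The Lower Bound

We first reduce an arbitrary covariance to independent noise on weighted coordinates. We then build a hard function in those coordinates and bound how quickly an algorithm can learn it.

For positive weights $(\mu_i)_{i\in\mathcal I}$ summing to one, write $|b|_\mu^2=\sum_i\mu_ib_i^2$ and $\mu_{\max}=\max_i\mu_i$. Let $\mathcal V=\mathbb R^{\mathcal I}\times\mathbb R^D$ carry the Hilbert norm $(|b|_\mu^2+|w|^2)^{1/2}$.

### B.1 Reduction to Weighted Coordinates

**Lemma B.1.** *For every $\delta\in(0,1)$ there is $A\ge1$, depending only on $\delta$, with the following property. Suppose $\nu(\Sigma)=1$, $r=r(\Sigma)\ge A$ and $1\le D\le d/A$. Then there are weights $\mu$ and a linear map $J:\mathcal V\to\mathcal E$, written $J(b,w)=\sum_ib_ia_i+J_0w$, such that:*

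*(a) $\mu_{\max}\le A/r$ and $\sum_ia_i\otimes a_i\preceq A\Sigma$;*

*(b) $|w|/4\le\|J(b,w)\|_*\le4(|b|_\mu^2+|w|^2)^{1/2}$;*

*(c) $\|J(b,w)\|_*\ge|b|_\mu/A$ whenever $|b|_\mu\ge\delta|b|_\infty$.*

**Proof.** Put $\delta_0=\delta/96$ and $q=\lceil4/\delta_0^2\rceil$. We take $A$ sufficiently large in terms of $\delta$.

Choose $H\in\mathcal H$ with $\operatorname{tr}(H^{-1}\Sigma)\le1+\delta_0^2$. Let $\lambda_1\ge\dots\ge\lambda_d$ and $e_1,\dots,e_d$ be the eigenvalues and orthonormal eigenvectors of $H^{-1/2}\Sigma H^{-1/2}$. Set $F_j=\sqrt{\lambda_j}H^{1/2}e_j$. The $F_j$ are orthogonal for $H^{-1}$, and
$$\Sigma=\sum_jF_j\otimes F_j,\qquad|F_j|_{H^{-1}}^2=\lambda_j,\qquad\sum_j\lambda_j\le2.$$
Let $\Gamma=\sum_j\gamma_jF_j$, with independent standard Gaussians $\gamma_j$.

*Step 1: $H^{-1}\Gamma$ is close to a spectral ball.* Define the convex function
$$\varphi(g)=\min_{\|p\|\le1/\delta_0}|g-Hp|_{H^{-1}}=\max_{|x|_H\le1}\big\{\langle g,x\rangle-\|Hx\|_*/\delta_0\big\}.$$
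We bound $\mathbb E\varphi(\Gamma)$ by the truncation argument of Haagerup and Musat. Expression (5) is the infimal convolution of two norms, so its dual is the maximum of their duals. Thus there are $Y_j\in\mathcal E$ with
$$\sum_jY_jY_j^\top\preceq I,\qquad\sum_jY_j^\top Y_j\preceq I,\qquad\sum_j\langle F_j,Y_j\rangle=1.$$
For $Y=\sum_j\gamma_jY_j$ we have $\mathbb E|Y|_H^2\le1$, and therefore
$$\mathbb E|\Gamma-HY|_{H^{-1}}^2\le(1+\delta_0^2)-2+1=\delta_0^2.$$
The Gaussian fourth-moment formula gives
$$\mathbb E(YY^\top)^2=\sum_{j,k}\big(Y_jY_j^\top Y_kY_k^\top+Y_jY_k^\top Y_kY_j^\top+Y_jY_k^\top Y_jY_k^\top\big)\preceq3I.$$
Here the first two sums are at most $I$, and Cauchy–Schwarz bounds the quadratic form of the third by that of the second. Likewise, $\mathbb E(Y^\top Y)^2\preceq3I$.

Obtain $P$ by clipping the singular values of $Y$ at $1/\delta_0$. Since $(s-1/\delta_0)_+\le\delta_0s^2/4$, we get $\mathbb E|Y-P|_H^2\le3\delta_0^2/16$. Consequently, $\mathbb E\varphi(\Gamma)\le2\delta_0$.

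*Step 2: grouping the small eigenvalues.* Let $j_0=\lfloor r/400\rfloor$. The definition of $r$ gives $\|\sum_jt_jF_j\|_*\le|t|/\sqrt r$. By Lemma 3.1,
$$\frac1{\sqrt3}\le\mathbb E\|\Gamma\|_*\le\frac1{20}+\Big(\sum_{j>j_0}\lambda_j\Big)^{1/2}.$$
Hence $\sum_{j>j_0}\lambda_j\ge1/4$. Also, $\lambda_j\le2/j\le800/r$ for $j>j_0$.

Divide the indices $j>j_0$ into consecutive groups $G_i$ of size $q$, the last possibly shorter. Put
$$\gamma^i=(\gamma_j)_{j\in G_i},\qquad\tilde a_i=\sum_{j\in G_i}\gamma_jF_j,\qquad\bar\lambda_i=\max_{j\in G_i}\lambda_j.$$
Each $\bar\lambda_{i+1}$ is at most the average eigenvalue in $G_i$. Therefore $\sum_i\bar\lambda_i\le800/r+2/q\le\delta_0^2$.

*Step 3: a bound that is uniform over the cube.* We use the Sudakov–Fernique inequality (Adler and Taylor, 2007, Section 2.2). It states that if two bounded Gaussian processes have equal means and the first has smaller increment variances, then the first has the smaller expected supremum.

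For sign vectors $b$ and $|x|_H\le1$, let $x^i=(\langle F_j,x\rangle)_{j\in G_i}$. With new independent standard Gaussians $\zeta_i$, compare the processes
$$\sum_ib_i\langle\gamma^i,x^i\rangle\qquad\text{and}\qquad\sum_i\big(\langle\gamma^i,x^i\rangle+\zeta_ib_i|x^i|\big),$$
each shifted by $-\|Hx\|_*/\delta_0$. Their increments are ordered as required, because
$$|b_ix^i-b_i'x'^i|^2\le|x^i-x'^i|^2+(b_i|x^i|-b_i'|x'^i|)^2.$$
This is immediate for $b_i=b_i'$, and it follows from the triangle inequality otherwise.

Moreover, $|x^i|^2\le\bar\lambda_i\sum_{j\in G_i}\langle e_j,H^{1/2}x\rangle^2$, so $\sum_i|\zeta_i||x^i|\le(\sum_i\zeta_i^2\bar\lambda_i)^{1/2}$. A convex function on a cube is maximized at a vertex, and Jensen's inequality gives $\mathbb E\varphi(\sum_i\tilde a_i)\le\mathbb E\varphi(\Gamma)$. We conclude that
$$\mathbb E\max_{|b|_\infty\le1}\varphi\Big(\sum_ib_i\tilde a_i\Big)\le2\delta_0+\Big(\sum_i\bar\lambda_i\Big)^{1/2}\le3\delta_0. \tag{7}$$

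*Step 4: fixing a realization.* Let $\kappa_i=|\tilde a_i|_{H^{-1}}^2=\sum_{j\in G_i}\lambda_j\gamma_j^2$ and $q'=128(q+2)$. Each of the following events has probability at least $3/4$.

- The maximum in (7) is at most $12\delta_0$, by Markov's inequality.
- We have $\sum_i\kappa_i\ge1/8$, since this sum has mean at least $1/4$ and variance at most $3200/r$.
- We have $\sum_i\kappa_i\mathbf 1\{|\gamma^i|^2>q'\}\le1/16$, since this sum has mean at most $\sum_i\mathbb E[\kappa_i|\gamma^i|^2]/q'\le2(q+2)/q'=1/64$.

Fix a realization in all three events. Let $\mathcal I$ consist of the groups with $|\gamma^i|^2\le q'$ and $\kappa_i>0$. Then $\kappa=\sum_{i\in\mathcal I}\kappa_i\ge1/16$. Set $\mu_i=\kappa_i/\kappa$ and $a_i=\tilde a_i/\sqrt\kappa$. We have $\mu_i\le12800q'/r$, and Cauchy–Schwarz gives $\sum_ia_i\otimes a_i\preceq16q'\Sigma$. This proves (a).

For $g=\sum_ib_ia_i$, orthogonality gives $\|g\|_*\le|g|_{H^{-1}}=|b|_\mu$. If $|b|_\infty=1$, there is $p$ with $\|p\|\le4/\delta_0$ and $|g-Hp|_{H^{-1}}\le48\delta_0=\delta/2$. Hence
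$$|b|_\mu^2=\langle g,p\rangle+\langle g,H^{-1}(g-Hp)\rangle\le\frac4{\delta_0}\|g\|_*+\frac\delta2|b|_\mu.$$
By homogeneity,
$$\Big\|\sum_ib_ia_i\Big\|_*\ge\frac{\delta_0\delta}8|b|_\mu\qquad\text{whenever }|b|_\mu\ge\delta|b|_\infty. \tag{8}$$

*Step 5: adding a Euclidean subspace.* We follow Milman's proof of Dvoretzky's theorem (Milman and Schechtman, 1986). Let $W$ multiply block $l$ by $\sqrt{\max\{m_l,n_l\}}/d$. If $\|p\|\le1$, then $|Wp|^2\le1/d$. Thus $\|Wg\|_*\le|g|/\sqrt d$.

A standard Gaussian $m\times n$ matrix $G$ has $\mathbb E\operatorname{tr}GG^\top=mn$ and $\mathbb E\operatorname{tr}[(GG^\top)^2]=mn(m+n+1)$. Hölder's inequality gives $\mathbb E\|G\|_*\ge mn/\sqrt{m+n+1}$. Summing over blocks, a standard Gaussian $\gamma\in\mathcal E$ satisfies $\mathbb E\|W\gamma\|_*\ge1/\sqrt3$.

Let $J_0=W\mathbf G$, where $\mathbf G$ is a standard Gaussian $d\times D$ matrix. Its expected operator norm is at most $\sqrt d+\sqrt D\le2\sqrt d$. So, with probability at least $1/3$, we have $\|J_0w\|_*\le3|w|$ for all $w$. For fixed $g$ and unit $w$, symmetry gives $\mathbb E\|g+J_0w\|_*\ge1/\sqrt3$, and concentration gives
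$$\mathbb P(\|g+J_0w\|_*\le1/2)\le e^{-d/400}.$$

Take a $1/8$-net of the nuclear ball of radius $4$ in $\operatorname{span}\{a_i\}$, and a $1/24$-net of the unit sphere of $\mathbb R^D$. There are at most $65^{|\mathcal I|}49^D$ pairs. This is at most $e^{d/800}$, because $|\mathcal I|+D\le d/q+1+d/A\le d/4000$.

By a union bound, some $J_0$ has norm at most $3$ and satisfies $\|g+J_0w\|_*>1/2$ on all these pairs. It follows that $\|g+J_0w\|_*\ge1/4$ for every unit $w$ and every $g$ in the span. When $\|g\|_*>4$, this is just the triangle inequality. Thus (b) holds. Finally,
$$\Big\|\sum_ib_ia_i\Big\|_*\le\|J(b,w)\|_*+3|w|\le13\|J(b,w)\|_*,$$
so (8) implies (c). ∎

### B.2 The Hard Function

The variable $z\in\mathbb R^D$ acts as a *clock*. It moves along $T$ hidden directions, as in Carmon et al. (2020) and Arjevani et al. (2023), but it stalls before each one. While stalled, it pulls part of $y$ toward a publicly known *address*. The address selects a hidden sign vector, called a *key*. The clock resumes only when the rest of $y$ correlates with that key. We need the addresses because the clock gradient is noiseless, so a direct coupling between the clock and the keys would reveal them.

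Assume $D\ge T\ge2$, and that $\mu_{\max}\log T$ is below a sufficiently small absolute constant. Sort the weights in decreasing order. Let $\mathcal A$ be the shortest initial segment of mass at least $1/3$, and let $\mathcal K$ be its complement. Then $\mathcal K$ also has mass at least $1/3$, and
$$|\mathcal A|\sum_{i\in\mathcal K}\mu_i^2\le|\mathcal A|\min_{i\in\mathcal A}\mu_i\le1. \tag{9}$$
Fix addresses $h_1,\dots,h_T\in\{\pm1\}^{\mathcal A}$ such that any two differ on a set of mass at least $1/10$. They exist by a union bound, since Hoeffding's inequality shows that a random pair fails with probability at most $\exp(-2/(225\mu_{\max}))$.

Fix two smooth functions whose derivatives have compact support:

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1/2]$, and equals $0$ on $[1,\infty)$;
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and has $\Psi'=1$ on $[2,5]$.

The hidden parameters are keys $u_1,\dots,u_T\in\{\pm1\}^{\mathcal K}$ and orthonormal vectors $v_1,\dots,v_T\in\mathbb R^D$. Write $z_t=\langle v_t,z\rangle$, with the convention $z_0=5$. For absolute constants $\Lambda_1,\Lambda_2,\Lambda_3\ge1$ chosen below, put $R=\Lambda_3\sqrt T$ and
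$$\rho_t(y)=\sum_{i\in\mathcal A}\mu_i\tanh^2(y_i-h_{t,i}),\qquad o_t(y)=\sum_{i\in\mathcal K}\mu_iu_{t,i}\tanh y_i,$$
$$\phi_t(z)=\chi(|z|/R)\,\chi\Big(\sum_{s<t}(5-z_s)_+^2+(z_t-2)_+^2\Big).$$
Define $f=f_{\rm key}+f_{\rm addr}+f_{\rm gate}+f_{\rm clock}$ on $\mathcal V$, where
$$\begin{aligned}
f_{\rm key}&=\sum_{i\in\mathcal K}\mu_i\log\cosh y_i-\sum_{t=1}^T\chi(50\rho_t(y))\,o_t(y),\\
f_{\rm addr}&=\Lambda_1\sum_{i\in\mathcal A}\mu_i\log\cosh\Big(y_i-\sum_{t=1}^T\phi_t(z)h_{t,i}\Big),\\
f_{\rm gate}&=-3\sum_{t=1}^T\phi_t(z)\big(1-\chi(8o_t(y))\big)\Psi(z_t+3),\\
f_{\rm clock}&=\tfrac12|z|^2-\Lambda_2\,\chi(|z|/R)\sum_{t=1}^T\Psi(z_{t-1})\Psi(z_t).
\end{aligned}$$
Gradients are taken in $\mathcal V$, so $(\nabla_yf)_i=\mu_i^{-1}\partial f/\partial y_i$.

Call $(y,z)$ *$t$-blocked* if either $|z|>R$, or both $o_t(y)<1/16$ and $z_s<1$ for all $s\ge t$. Say that the point *reads key $s$* if $\rho_s(y)\le1/50$.

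**Lemma B.2.** *There are absolute constants $\Lambda_1,\Lambda_2,\Lambda_3$ and $C_1\ge1$ such that:*

*(a) $\nabla f$ is $C_1$-Lipschitz, $f(0)-\inf f\le C_1T$, and $|\nabla_yf|_\infty\le C_1$.*

*(b) At every $t$-blocked point, $|\nabla_zf|\ge1$ or $|\nabla_yf|_\mu\ge1/36$.*

*(c) For each $t$ there is a differentiable function $f^t$ that equals $f$ near every $t$-blocked point. The difference $f^t-f_{\rm key}$ depends on the hidden parameters only through $(u_s,v_s)_{s<t}$.*

*(d) A point reads at most one key. If it reads none, $\nabla_yf_{\rm key}$ does not depend on the keys. If it reads key $s$, this gradient is a known vector plus $M(y)u_s$, where $M(y)$ is a known matrix of unweighted Euclidean operator norm at most $C_1$.*

**Proof.** *(a)* For $s<t$, the support of $\phi_s$ lies in $\{z_s\le3\}$ and that of $\phi_t$ lies in $\{z_s\ge4\}$. Also, $\rho_s+\rho_t\ge\tanh^2(1)/10>1/20$, so the closed sets $\{\rho_t\le1/50\}$ are disjoint. Near any point, each sum over $t$ in the first three components of $f$ therefore has at most one nonzero term.

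The functions $\rho_t$, $o_t$ and $\phi_t$ are bounded and have bounded Lipschitz gradients, with absolute constants for all $R\ge1$. For $\phi_t$, note that the argument of its second factor has a $2$-Lipschitz gradient, of norm at most $2$ on the support. The $y$-gradients of $\rho_t$ and $o_t$ are also bounded coordinatewise. By the product and chain rules, the first three components have bounded Lipschitz gradients and coordinatewise bounded $y$-gradients. They are bounded below, and bounded at the origin. All these bounds depend only on $\Lambda_1$.

The chain $\sum_t\Psi(z_{t-1})\Psi(z_t)$ has value $O(T)$ and gradient $O(\sqrt T)$. Its Hessian is tridiagonal in the coordinates $z_t$, with bounded entries. The cutoff $\chi(|z|/R)$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$. As $R\ge\sqrt T$, their product has value $O(T)$, gradient $O(\sqrt T)$ and Hessian $O(1)$. This proves (a) for any fixed choice of the constants.

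We choose the constants in order, using the uniform bounds just obtained. First take
$$\Lambda_1\ge10\big(1+\sup|\nabla_y f_{\rm key}|_\mu\big),\qquad\Lambda_2\ge6+\sup|\nabla_z(f_{\rm addr}+f_{\rm gate})|.$$
Then $|\nabla_zf-z|=O(\sqrt T)$, uniformly in $\Lambda_3$. Take $\Lambda_3$ so large that $|\nabla_zf|\ge1$ whenever $|z|\ge R/2$.

*(b)* We may assume $|z|<R/2$. A blocked point then has $z_T<1$. Let $j\geq1$ be the first index with $z_j<5$, so that $\Psi(z_{j-1})\ge1$. If $z_j\ge2$, the choice of $\Lambda_2$ gives $\langle\nabla_zf,v_j\rangle\le-1$.

If $z_j<2$, then $\phi_j=1$ near $z$, and every other $\phi_s$ vanishes there. We distinguish three cases.

- Suppose $o_j(y)\ge1/8$. Then $\langle\nabla_zf,v_j\rangle\le z_j-3\Psi'(z_j+3)\le-1$, both for $z_j\le-1$ and for $-1<z_j<2$.
- Suppose $\rho_j(y)\ge1/100$. The $\mathcal A$-part of $\nabla_yf$ has norm at least $\Lambda_1\sqrt{\rho_j}-|\nabla_yf_{\rm key}|_\mu\ge1$.
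- Suppose neither holds. For $i\in\mathcal K$, put $\tau_i=u_{j,i}\tanh y_i$. Since $\chi(50\rho_j)=1$ and $\chi'\le0$,
$$-u_{j,i}(\nabla_yf)_i=\big(1-24\chi'(8o_j)\Psi(z_j+3)\big)(1-\tau_i^2)-\tau_i\ge1-\tau_i^2-\tau_i.$$
Now $1-\tau^2-\tau-(1-2\tau)/3=(1+\tau)(2/3-\tau)$. Hence $|(\nabla_yf)_i|\ge(1-2\tau_i)/3$ for $\tau_i\le1/2$, and the same bound is trivial for $\tau_i>1/2$. Therefore
$$|\nabla_yf|_\mu\ge\sum_{i\in\mathcal K}\mu_i|(\nabla_yf)_i|\ge\frac{1/3-2o_j}3\ge\frac1{36}.$$

*(c)* Delete the terms of index at least $t$ from the sums in $f_{\rm gate}$ and $f_{\rm clock}$. In $f_{\rm addr}$, delete the terms $\phi_sh_{s,i}$ with $s>t$, and remove $(z_t-2)_+^2$ from $\phi_t$. None of these changes affects $f$ near a $t$-blocked point. The resulting function $f^t$ has the stated dependence.

*(d)* Disjointness was shown in (a). If key $s$ is read, then $M(y)$ is the sum of two matrices. One is diagonal on $\mathcal K$, with entries of size at most $1$. The other is the outer product of $-\nabla_y[\chi(50\rho_s)]$ with $(\mu_i\tanh y_i)_{i\in\mathcal K}$. The first of these vectors has bounded entries and is supported on $\mathcal A$, so (9) bounds the norm of the outer product. ∎

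### B.3 The Cost of Learning the Keys

**Lemma B.3.** *Suppose an oracle answers each query by $\nabla f+(\omega\zeta,0)$, where $\omega>0$ and $\zeta$ is a fresh vector of independent standard Gaussian coordinates. Put*
$$n_0=\lfloor\omega^2/(64C_1)^2\rfloor,\qquad N=(n_0+1)T.$$
*There is an absolute constant $C_2$ such that the following holds when $1/\mu_{\max}\ge C_2\log N$ and $D\ge C_2T\log N$. Choose the keys and the orthonormal vectors independently and uniformly. For any algorithm, with probability at least $3/4$, each of its first $N$ queries is $t$-blocked for some $t\le T$.*

**Proof.** Call a key *opened* once it has been read $n_0+1$ times. Let $t_k$ be the first key that is unopened before query $k$, with queries numbered from zero. For $k<N$, fewer than $T$ keys are opened, so $t_k\le T$.

Consider the modified process that answers query $k$ using $f^{t_k}$ in place of $f$. By Lemma B.2(c), it can be coupled with the original process so that their queries agree up to and including the first query that is not $t_k$-blocked. It suffices to bound the probability of such a query in the modified process. We do this by simulating the process while revealing little about the hidden parameters.

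*Stored samples.* For each key $s$, store $n_0$ independent samples from $N(u_s,\omega^2C_1^{-2}I)$. For one coordinate, the two possible laws $P_\pm$ of these samples have total variation distance at most $C_1\sqrt{n_0}/\omega\le1/64$. We can therefore write $P_\pm=\frac{63}{64}P_0+\frac1{64}P_\pm'$.

Generate the samples from this mixture, and call a sign *exposed* if the second component was used. The simulator receives all stored samples, all exposure indicators and all exposed signs. Given these data, the remaining signs are independent and uniform.

*Answering queries.* The simulator receives $u_s$ when key $s$ is opened. Before query $k$, it also receives $v_s$ for all $s<t_k$. It therefore knows $f^{t_k}-f_{\rm key}$.

At each of the first $n_0$ readings of key $s$, it multiplies an unused stored sample by $M(y)$. It then adds independent Gaussian noise of covariance $\omega^2(I-M(y)M(y)^\top/C_1^2)$. By Lemma B.2(d), this produces the correct answer distribution. At later readings, it knows $u_s$ and answers directly.

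*Failure probability.* Both query $k$ and the index $t_k$ are determined by the seed and the simulator's information at that time. Given this information, the unexposed signs of $u_{t_k}$ remain independent and uniform. Each $v_s$ with $s\ge t_k$ is uniform on the unit sphere orthogonal to the revealed vectors.

Put $p_0=\exp(-1/(2048\mu_{\max}))$, and note that $\sum_i\mu_i^2\le\mu_{\max}$. Hoeffding's inequality gives two bounds. First, the exposed mass of a given key exceeds $1/32$ with probability at most $p_0$. Second, at a given query, the unexposed signs contribute at least $1/32$ to $o_{t_k}$ with conditional probability at most $p_0$. Outside these events, $o_{t_k}<1/16$.

If $|z|\le R$, the spherical cap bound gives $\mathbb P(z_s\ge1)\le e^{-(D-T)/(2R^2)}$ conditionally, for each $s\ge t_k$. The total failure probability is therefore at most
$$(T+N)p_0+NT\exp\Big(-\frac{D-T}{2\Lambda_3^2T}\Big).$$
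Since $N\ge T\ge2$, this is at most $1/4$ when $C_2$ is large enough. ∎

### B.4 Proof of Theorem 3.5

Let $A$ be the constant of Lemma B.1 for $\delta=1/(36C_1)$. It is an absolute constant. Write $\nu=\nu(\Sigma)$ and set
$$\bar\epsilon=40A\epsilon,\qquad\bar L=\frac L{16C_1},\qquad T=\Big\lfloor\frac{\bar L\Delta}{C_1\bar\epsilon^2}\Big\rfloor,\qquad\omega^2=\frac{\nu^2}{AB\bar\epsilon^2}.$$
Define $N$ as in Lemma B.3, and let $D=\lceil C_2T\log N\rceil$.

For $C$ large enough, (4) gives $T\ge2$ and $cK^*(B)\le N\le K^*(B)$ with an absolute $c>0$. It also gives $D\le d/A$ and $r(\Sigma)\ge AC_2\log N$. Thus Lemma B.1 applies to $\Sigma/\nu^2$, and its weights meet the requirements of Lemmas B.2 and B.3.

Let $J^*:\mathcal E\to\mathcal V$ be the adjoint of the resulting map $J$, and define
$$\mathcal L(x)=\frac{\bar\epsilon^2}{\bar L}\,f\Big(\frac{\bar L}{\bar\epsilon}J^*x\Big),\qquad\text{so that}\qquad\nabla\mathcal L(x)=\bar\epsilon\,J\nabla f\Big(\frac{\bar L}{\bar\epsilon}J^*x\Big).$$
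By Lemma B.1(b) and duality, $J^*x$ has norm at most $4\|x\|$. Hence $\mathcal L$ has smoothness constant at most $16C_1\bar L=L$. Its initial gap is at most $C_1T\bar\epsilon^2/\bar L\le\Delta$. So (1) holds.

Apply $\bar\epsilon J$ to an answer of the oracle in Lemma B.3. The result is $\nabla\mathcal L(x)$ plus centered Gaussian noise with covariance
$$\bar\epsilon^2\omega^2\sum_ia_i\otimes a_i\preceq\Sigma/B.$$
Adding independent Gaussian noise makes this covariance exactly $\Sigma/B$. Every algorithm for $\mathcal L$ with batch size $B$ can therefore be simulated with that oracle, at one query per step.

With probability at least $3/4$, the first $N$ simulated queries are blocked. At each of them, Lemma B.2(a,b) shows that either $|\nabla_zf|\ge1$ or $|\nabla_yf|_\mu\ge1/36\ge\delta|\nabla_yf|_\infty$. In both cases, Lemma B.1(b,c) gives
$$\|\nabla\mathcal L(x_k)\|_*\ge\frac{\bar\epsilon}{36A}>\epsilon.$$
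The probability $3/4$ is an average over the hidden parameters, so some fixed choice of them attains it. ∎
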